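\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\CS}{\mathrm{CS}}
\newcommand{\one}{\mathbf 1}
\newcommand{\lo}{{\underline\theta}}
\newcommand{\hi}{{\bar\theta}}

\title{Optimal Markets for Screening: A Short Proof by Verification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\citet{kyriazis} characterizes the distributions of buyer types that
generate Pareto efficient pairs of consumer surplus and profit under
one-dimensional monopoly screening. We give a short proof of this
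theorem. A scalar differential equation yields a candidate market and
a bound on welfare. The seller's first-order condition shows that every
market obeys the bound and that only the candidate attains it. The
argument uses neither ironing nor perturbations of the distribution. It
assumes that net value is continuous and strictly increasing in type,
and that the cost of quality has a positive, continuous second
derivative at positive qualities, with the original boundary
conditions. The curvature restriction previously imposed for uniqueness
and for the description of the Pareto frontier is not needed.
\end{abstract}

\section{Introduction}

How much surplus a monopolist's product line leaves to buyers depends
on who the buyers are. If all of them value quality as highly as
possible, trade is efficient and the seller keeps the proceeds. Buyers
with lower values create less surplus, but the products designed for
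them limit what can be charged to everyone else. An institution that
shapes the population of buyers must weigh these two effects.

\citet[Theorem~1]{kyriazis} solves this problem when any distribution
on an interval of types can be chosen and the objective is a weighted
sum of consumer surplus and profit. If profit counts at least as much
as consumer surplus, all buyers are placed at the highest type.
Otherwise the chosen types fill an interval, all of them trade, no two
buy the same quality, and the sole atom is at the top. Under a
restriction on the third derivative of the cost function, the optimum
is unique and sweeps out the Pareto frontier as the weight varies.

The original proof, which is the only earlier one we know, works
through necessary conditions. It irons an arbitrary market, recovers a
regular market from a nonlinear fixed-point equation, and obtains an
optimizer by compactness. It then differentiates the fixed point and
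uses three perturbations to settle exclusion, bunching, and the top
atom. A multiplier rule and an analysis of endpoint regularity lead to
a two-dimensional free-boundary system, from which uniqueness follows.
The frontier result also uses continuity of payoffs over all
distributions.

We prove the whole theorem by constructing the optimum and checking it.
The unknown is the best attainable welfare as a function of the lowest
feasible type, which we obtain from one scalar differential equation.
The key observation is that this function is nonincreasing and concave.
Minus its derivative is therefore nonnegative and nondecreasing, so it
is itself a quality schedule, and the seller could add a small multiple
of it to her menu. In any market, her unwillingness to do so is exactly
the inequality needed to bound welfare. The case of equality identifies
a single distribution. Existence, uniqueness, and the shape of the
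optimum thus come from one identity, which holds for distributions with
atoms, gaps, or singular parts.

The shorter argument also needs less. We drop the third-derivative
restriction, and we ask of the type-dependent cost only that it leave
net value continuous and strictly increasing, starting from zero. Beyond
elementary analysis, we use the envelope formula, Helly's selection
theorem, and Peano's existence theorem. We use no result of
\citet{kyriazis}. That paper's further results on the full surplus set,
segmentation, and comparative statics are outside our scope.

\subsection{Related literature}

The model and the theorem are due to \citet{kyriazis}. The screening
stage follows \citet{mussarosen}, and \citet{condorelliszentes} solve
the corresponding choice of a distribution when the seller posts a
price for one good.

The closest precedent for our method is in another part of
\citet{kyriazis}. To build a nonconvexity example, Appendix~B.3 of that
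paper bounds weighted welfare from \emph{below} by a nondecreasing
convex function of the lowest type, using ironed revenue curves. We owe
to it the idea of certifying optimality by such a function. What we add
is a concave certificate for the maximization problem, for all
admissible primitives, and a way to check it directly from seller
optimality.

Several other ingredients are known. First-order conditions on the cone
of implementable mechanisms are central to \citet{rochetchone}.
\citet{bhm} bound surplus shares across all distributions under
isoelastic cost. The proof of their Proposition~3 compares ironed and
raw virtual values against an increasing test function, which is a
close relative of our inequality. \citet{bhw} treat the inverse hazard
rate as the instrument in a segmentation problem, and their local
information rent is one term of our pointwise objective. Our
monotonicity step is the increasing-differences argument of
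\citet{topkis}, made strict by a first-order condition as in
\citet{edlinshannon}.

\section{Model}

\subsection{Preferences and cost}

Fix $0\leq\lo<\hi$ and $\bar x>0$, and let $\Theta=[\lo,\hi]$. A buyer
of type $\theta\in\Theta$ who pays $t$ for quality $x\in[0,\bar x]$
obtains $\theta x-t$, and obtains zero by not buying. The seller earns
$t-m(\theta)x-C(x)$. Write $\nu(\theta)=\theta-m(\theta)$ for net value
and $\bar\nu=\nu(\hi)$.

\begin{assumption}\label{ass:nu}
Net value $\nu$ is continuous and strictly increasing on $[0,\hi]$,
with $\nu(0)=0$.
\end{assumption}

\begin{assumption}\label{ass:C}
The derivative $C'$ is continuous on $[0,\bar x]$, and $C''$ is
continuous and positive on $(0,\bar x]$. Also, $C(0)=C'(0)=0$ and
$C'(\bar x)=\bar\nu$.
\end{assumption}

Assumption~\ref{ass:C} is the same as in \citet{kyriazis}.
Assumption~\ref{ass:nu} is weaker than its counterpart there, which
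takes $m$ twice continuously differentiable with $0\leq m'<1$. We do
not impose that paper's Assumption~3, namely $-xC'''(x)/C''(x)<2$.

For $z\in[0,\bar\nu]$, put
\[
 q(z)=(C')^{-1}(z),\qquad
 \pi(z)=\max_{0\leq x\leq\bar x}\{zx-C(x)\}=zq(z)-C(q(z)).
\]
Then $q$ is continuous and strictly increasing from $0$ to $\bar x$,
and $q'$ is positive and continuous on $(0,\bar\nu]$. The function
$\pi$ is convex and strictly increasing, with $\pi(0)=0$ and $\pi'=q$.

\subsection{Markets and the composition problem}

A \emph{market} is a probability distribution $G$ on $\Theta$, which we
identify with its distribution function. Knowing $G$, the seller picks
an incentive-compatible and individually rational mechanism to maximize
expected profit.\footnote{We define mechanisms on all of $\Theta$. A
mechanism on the support of $G$ extends to $\Theta$ by letting each
absent type choose from the closure of the menu and the outside option.}
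Let $\CS(G)$ and $\Pi(G)$ be the resulting consumer surplus and profit.
A market is \emph{optimal} at weight $\beta\geq0$ if it attains
\[
 U_\lo(\beta)=\sup_G\{\CS(G)+\beta\Pi(G)\}.
\]
The \emph{Pareto frontier} consists of the pairs $(\CS(G),\Pi(G))$ that
no other attainable pair weakly exceeds in both coordinates.

We need virtual values only to state the theorem in its original terms.
With $Q(u)=\inf\{\theta:G(\theta)>u\}$, the revenue curve of $G$ is
\[
 R(u)=(1-u)Q(u)-\int_u^1m(Q(r))\,dr,\qquad 0\leq u<1.
\]
The market is \emph{regular} if $R$ is concave. Its virtual net value
$\phi$ is then minus the right derivative of $R$. As in
\citet{kyriazis}, when the lowest type in a connected support has no
mass, its quality is understood as the limit from the right.

\subsection{Screening a given market}

By the envelope formula \citep{myerson}, a mechanism is incentive
compatible if and only if its allocation $x:\Theta\to[0,\bar x]$ is
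nondecreasing and the utility of type $\theta$ exceeds that of $\lo$ by
$\int_\lo^\theta x(s)\,ds$. The seller leaves $\lo$ no rent. Expected
rent is therefore $\int_\Theta x(1-G)\,d\theta$, and profit is
\begin{equation}\label{eq:profit}
 \mathcal P(x)=\int_\Theta[\nu x-C(x)]\,dG-\int_\Theta x(1-G)\,d\theta.
\end{equation}
We describe an allocation by its marginal cost $z=C'(x)$, so that
$x=q(z)$. Let $\mathcal A$ be the cone of nonnegative nondecreasing
real functions on $\Theta$.

\begin{lemma}[The seller's first-order condition]\label{lem:seller}
Under Assumptions~\ref{ass:nu}--\ref{ass:C}, every market $G$ has a
seller-optimal allocation. It is unique $G$-almost everywhere, and
$\CS(G)$ and $\Pi(G)$ are well defined. Given a nondecreasing
$z:\Theta\to[0,\bar\nu]$, set
\begin{equation}\label{eq:D}
 D(a)=\int_\Theta a(1-G)\,d\theta-\int_\Theta a(\nu-z)\,dG.
\end{equation}
Then $q(z)$ is seller optimal if and only if $D(q(z))=0$ and
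$D(a)\geq0$ for all $a\in\mathcal A$. In that case,
\begin{equation}\label{eq:payoffs}
 \CS(G)=\int_\Theta(\nu-z)q(z)\,dG,\qquad
 \Pi(G)=\int_\Theta\pi(z)\,dG.
\end{equation}
\end{lemma}

The number $D(a)$ is the seller's marginal loss from adding the
schedule $a$ to her allocation: the extra rent less the extra surplus.

\section{Optimal Markets and the Pareto Frontier}

The following result contains Theorem~1 of \citet{kyriazis}, including
the conclusions stated there under the curvature restriction.

\begin{theorem}[Optimal composition]\label{thm:main}
Let Assumptions~\ref{ass:nu}--\ref{ass:C} hold. For each $\beta\geq0$
there is exactly one optimal market $G_\beta$.
\begin{enumerate}[label=(\roman*)]
 \item For $\beta\geq1$, it is the point mass $\delta_\hi$.

 \item For $\beta\in[0,1)$, its support is $[\ell_\beta,\hi]$, where
 $\ell_\beta=\max\{\lo,\theta^0_\beta\}$ and
 $\theta^0_\beta\in(0,\hi)$ does not depend on $\lo$. It has an atom at
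 $\hi$, which receives the first-best quality $\bar x$, and no other
 atom. Quality is positive and strictly increasing on the whole
 support. The market is regular, and $\phi(0)>0$.

 \item The Pareto frontier is
 $\{(\CS(G_\beta),\Pi(G_\beta)):\beta\in[0,1]\}$, and each of its
 points is generated by only one market. If two distinct weights in
 $[0,1]$ select the same market, the lowest type of that market is
 $\lo$.
\end{enumerate}
\end{theorem}

Taking $\lo=0$ shows that $\theta^0_\beta$ is the lowest type chosen
when all of $[0,\hi]$ is feasible, which is how \citet{kyriazis}
defines it. The rest of this section explains the argument. The
Appendix gives the complete proof.

\subsection{Proof outline}

Fix $\beta\in[0,1)$ and let $\alpha=1-\beta$. We begin with a heuristic
that suggests the right equation; the proof does not rely on it.

\paragraph{Building the market downward.}
Suppose the best market on $[\theta,\hi]$ is worth $V(\theta)$, and let
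$p=-V'$. Add a layer of types of width $\varepsilon$ just below
$\theta$. For the seller to supply them quality $q(z)$, their share
must be about $\varepsilon/(\nu(\theta)-z)$. Each of them contributes
$\beta\pi(z)$ in place of $V(\theta)$, and every higher type gains rent
$\varepsilon q(z)$. Where adding a layer is worthwhile, we therefore
expect
\[
 p(\theta)=\max_{0\leq z<\nu(\theta)}
 \left\{q(z)-\frac{V(\theta)-\beta\pi(z)}{\nu(\theta)-z}\right\},
\]
and elsewhere we expect $p(\theta)=0$. To clear the denominator, define
\[
 F(y,p,z)=(y-z)(q(z)-p)+\beta\pi(z),\qquad
 \Lambda(y,p)=\max_{0\leq z\leq\bar\nu}F(y,p,z).
\]
The two cases then combine into one equation for a continuously
differentiable $V$ on $[0,\hi]$:
\begin{equation}\label{eq:bellman}
 \begin{gathered}
 \Lambda(\nu(\theta),p(\theta))
   =\min\{V(\theta),\Lambda(\nu(\theta),0)\},\\
 p(\theta)=-V'(\theta)\in[0,\alpha q(\nu(\theta))],\qquad
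 V(\hi)=\beta\pi(\bar\nu).
 \end{gathered}
\end{equation}

\paragraph{Why no market does better.}
Take a solution of \eqref{eq:bellman} and any market $G$, with
seller-optimal allocation $q(z)$. Lemma~\ref{lem:seller} and one change
in the order of integration give
\begin{equation}\label{eq:identity}
 V(\lo)-\CS(G)-\beta\Pi(G)
 =\int_\Theta[V-F(\nu,p,z)]\,dG+D(p).
\end{equation}
The integrand is nonnegative by \eqref{eq:bellman}. That equation also
forces $p$ to be nondecreasing, because $\Lambda$ rises in its first
argument and falls in its second, while $\nu$ rises and $V$ does not.
Hence $p\in\mathcal A$, and $D(p)\geq0$ because the seller is
optimizing.

\paragraph{Why only one market does as well.}
Both terms in \eqref{eq:identity} vanish at an optimum. The first tells
us the allocation: $z(\theta)$ must maximize
$F(\nu(\theta),p(\theta),\cdot)$. The second tells us the distribution:
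its inverse hazard rate must be $\nu-z$. The pointwise maximizers
increase with $\theta$, so they are unique at all but countably many
types. This is why no curvature restriction is required.

\subsection{Characterization}

\begin{proposition}[The value function and the optimal market]
\label{prop:char}
Let Assumptions~\ref{ass:nu}--\ref{ass:C} hold and fix $\beta\in[0,1)$.
Equation~\eqref{eq:bellman} has exactly one solution $V$, and
$U_\lo(\beta)=V(\lo)$ for every $\lo\in[0,\hi)$. Let $\theta^0$ be the
largest zero of $p$ and $\ell=\max\{\lo,\theta^0\}$. For
$\theta\geq\theta^0$, let $\psi(\theta)$ be the largest maximizer of
$F(\nu(\theta),p(\theta),\cdot)$, and put $h=\nu-\psi$. The unique
optimal market is the distribution $G^*$ on $[\ell,\hi]$ given by
\begin{equation}\label{eq:market}
 1-G^*(\theta)=\exp\left\{-\int_\ell^\theta\frac{ds}{h(s)}\right\}
 \quad(\ell\leq\theta<\hi),\qquad G^*(\hi)=1.
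\end{equation}
Its seller-optimal allocation is $q(\psi)$, $G^*$-almost everywhere.
\end{proposition}

With $x=q(\psi)$, the first-order condition for $\psi$ reads
$\nu=C'(x)+C''(x)(\alpha x-p)$. This is the state--control relation of
\citet{kyriazis}, with $p$ in the role of the state $B$. The top atom
arises because $h(\theta)$ is at least a constant times
$(\hi-\theta)^{1/2}$, so the integral in \eqref{eq:market} stays
finite.

\begin{example}[Quadratic cost]
Let $m=0$, $C(x)=x^2/2$, $\Theta=[0,1]$, and $\beta=0$. Then
$\Lambda(y,p)=(y-p)^2/4$ for $0\leq p\leq y\leq1$. With $s$ running
from $0$ to $s_0=\arctan1$, equation~\eqref{eq:bellman} is solved by
\[
 \theta=e^{-s}(\cos s+\sin s),\qquad
 p=e^{-s}(\cos s-\sin s),\qquad V=e^{-2s}\sin^2s,
\]
with $V$ constant at lower types. The lowest type is
$\sqrt2e^{-s_0}\approx0.645$, the top atom has mass
$e^{-2s_0}\approx0.208$, and consumer surplus is
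$e^{-2s_0}/2\approx0.104$.
\end{example}

\subsection{The Pareto frontier}

Uniqueness makes every $G_\beta$ efficient. For the converse, it is
enough that consumer surplus pass through every attainable level as
$\beta$ moves from zero to one. We thus need continuity only along the
explicit family \eqref{eq:market}, where it follows from bounded
convergence.

\section{Conclusion}

Under Assumptions~\ref{ass:nu}--\ref{ass:C}, each nondegenerate
efficient market is determined by one concave function of the lowest
feasible type. Minus its slope is both the welfare cost of raising that
type and the deviation by the seller that certifies optimality. Without
a curvature restriction we do not claim that quality is continuous in
type, a further property that \citet{kyriazis} derives in the course of
the original proof. None of the conclusions of Theorem~\ref{thm:main}
depends on it.

\section*{\LARGE Appendix}
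\appendix

\section{Proof of the Theorem}

Assumptions~\ref{ass:nu}--\ref{ass:C} are in force throughout.

\subsection{The seller's problem}

\begin{proof}[Proof of Lemma~\ref{lem:seller}]
By Helly's theorem, a uniformly bounded sequence of nondecreasing
functions on $\Theta$ has a subsequence that converges at every point.
Applied to a maximizing sequence, this and bounded convergence give a
maximizer of \eqref{eq:profit}. Since $C$ is strictly convex, any two
maximizers agree $G$-almost everywhere. They yield the same total
surplus and profit, and hence the same consumer surplus.

Extend $C$ linearly beyond $\bar x$ with slope $\bar\nu$. The extension
is convex and continuously differentiable, so $\mathcal P$ is concave
on $\mathcal A$. Because $\nu\leq\bar\nu$, we have
$\mathcal P(\min\{a,\bar x\})\geq\mathcal P(a)$. Thus $x=q(z)$ is
seller optimal exactly when it maximizes $\mathcal P$ on all of
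$\mathcal A$.

The derivative of $\mathcal P$ at $x$ in direction $a$ is $-D(a)$.
Every $a\in\mathcal A$ is a feasible direction, and so is $-x$. This
proves that the stated conditions are necessary. They are sufficient
because concavity gives $\mathcal P(a)\leq\mathcal P(x)-D(a)+D(x)$.
Finally, $D(x)=0$ is the formula for $\CS(G)$ in \eqref{eq:payoffs},
and substituting it into \eqref{eq:profit} gives the formula for
$\Pi(G)$.
\end{proof}

\subsection{Constructing the candidate market}

Fix $\beta\in[0,1)$. Convexity gives $\pi(y)\geq\pi(z)+(y-z)q(z)$, and
therefore
\begin{equation}\label{eq:key}
 F(y,p,z)-\beta\pi(y)\leq(y-z)(\alpha q(z)-p),
 \qquad y,z\in[0,\bar\nu].
\end{equation}
Let $T=\{(y,p):0\leq y\leq\bar\nu,\ 0\leq p\leq\alpha q(y)\}$. As the
maximum of a continuous function over a fixed compact interval,
$\Lambda$ is jointly continuous in $(\beta,y,p)$.

\begin{lemma}[The pointwise problem]\label{lem:point}
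Let $(y,p)\in T$.
\begin{enumerate}[label=(\alph*)]
 \item If $p=\alpha q(y)$, then $\Lambda(y,p)=\beta\pi(y)$ and the only
 maximizer is $z=y$.
 \item If $p<\alpha q(y)$, then $\Lambda(y,p)>\beta\pi(y)$, and every
 maximizer satisfies $0<z<y$, $q(z)>p$, and
 \begin{equation}\label{eq:foc}
  (y-z)q'(z)+p=\alpha q(z).
 \end{equation}
 \item On $T$, the function $\Lambda$ is strictly increasing in $y$ and
 strictly decreasing in $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $F(y,p,y)=\beta\pi(y)$, and the right side of
\eqref{eq:key} is negative for $z\neq y$.

(b) Here $y>0$. As $z\uparrow y$, the ratio
$[F(y,p,z)-\beta\pi(y)]/(y-z)$ tends to $\alpha q(y)-p>0$, so
$\Lambda(y,p)>\beta\pi(y)$. At a maximizer the product in
\eqref{eq:key} is then positive. Its factors cannot both be negative,
since $z>y$ implies $\alpha q(z)>p$. Hence $z<y$ and
$q(z)\geq\alpha q(z)>p\geq0$. The maximizer is interior, and
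\eqref{eq:foc} is the condition $\partial F/\partial z=0$.

(c) Starting from $(y,p)$, raise $y$ or lower $p$ within $T$. If the
starting point is in case (a), the new point is in case (b), and
$\Lambda$ rises strictly above $\beta\pi(y)$. If the starting point is
in case (b), hold one of its maximizers fixed. Then $F$ rises strictly,
because $q(z)>p$ and $z<y$.
\end{proof}

\begin{lemma}[A concave solution]\label{lem:V}
Equation~\eqref{eq:bellman} has a solution. For any solution,
$V(\theta)>V(\hi)$ when $\theta<\hi$, and there is
$\theta^0\in(0,\hi)$ such that:
\begin{enumerate}[label=(\alph*)]
 \item $\Lambda(\nu,p)<V$ on $[0,\theta^0)$ and $\Lambda(\nu,p)=V$ on
 $[\theta^0,\hi]$;
 \item $p$ is zero on $[0,\theta^0]$ and strictly increasing on
 $[\theta^0,\hi]$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $[0,\alpha q(y)]$, the function $\Lambda(y,\cdot)$ falls
continuously and strictly from $\Lambda(y,0)$ to $\beta\pi(y)$. For
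each $v\geq\beta\pi(\bar\nu)$, that interval therefore contains exactly
one number $H(y,v)$ with
\[
 \Lambda(y,H(y,v))=\min\{v,\Lambda(y,0)\}.
\]
The function $H$ is jointly continuous in $(\beta,y,v)$: it is bounded,
and along a convergent sequence of arguments every limit point of its
values is the unique solution of the limiting problem.

Peano's theorem states that, if $f$ is bounded and continuous on
$[0,\hi]\times\R$, then $V'=f(\theta,V)$ has a continuously
differentiable solution on $[0,\hi]$ with any prescribed value at $\hi$
\citep[Chapter~II]{hartman}. Apply it with
$f(\theta,v)=-H(\nu(\theta),\max\{v,\beta\pi(\bar\nu)\})$ and
$V(\hi)=\beta\pi(\bar\nu)$. The solution is nonincreasing, so it stays
at or above $\beta\pi(\bar\nu)$ and solves \eqref{eq:bellman}.

Now take any solution. It is nonincreasing and satisfies $p=H(\nu,V)$.
In particular $p(\hi)=\alpha\bar x>0$, so $V(\theta)>V(\hi)\geq0$ for
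$\theta<\hi$. The function
\begin{equation}\label{eq:k}
 k(\theta)=\Lambda(\nu(\theta),0)-V(\theta)
\end{equation}
is continuous and strictly increasing. By Lemma~\ref{lem:point},
$k(0)=-V(0)<0<k(\hi)$. Let $\theta^0$ be its zero. Then
\eqref{eq:bellman} gives (a), and $p=0$ on $[0,\theta^0]$. Finally, if
$\theta^0\leq\theta<\theta'$ and $p(\theta')\leq p(\theta)$, then (a)
and Lemma~\ref{lem:point}(c) give $V(\theta')>V(\theta)$, which is
impossible.
\end{proof}

Fix a solution. For $\theta\in[\theta^0,\hi]$, let $Z(\theta)$ be the
set of maximizers of $F(\nu(\theta),p(\theta),\cdot)$. Recall that
$\psi(\theta)=\max Z(\theta)$ and $h=\nu-\psi$.

\begin{lemma}[Separation and the top atom]\label{lem:psi}
For $\theta\in[\theta^0,\hi)$, every $z\in Z(\theta)$ lies in
$(0,\nu(\theta))$ and satisfies \eqref{eq:foc} at
$(\nu(\theta),p(\theta))$. The set $Z(\theta)$ is a singleton except at
countably many types. The function $\psi$ is positive, strictly
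increasing, and right-continuous, with $\psi(\hi)=\bar\nu$. Moreover,
\begin{equation}\label{eq:hbound}
 0<V(\theta)-V(\hi)\leq q'(\psi(\theta))\,h(\theta)^2
 \leq\bar x\,h(\theta),\qquad\theta^0\leq\theta<\hi,
\end{equation}
and $1/h$ is integrable on $[\theta^0,\hi)$.
\end{lemma}

\begin{proof}
On $[\theta^0,\hi)$ we have $\Lambda(\nu,p)=V>\beta\pi(\nu)$, so
Lemma~\ref{lem:point}(b) applies and gives the first claim. At $\hi$,
Lemma~\ref{lem:point}(a) gives $Z(\hi)=\{\bar\nu\}$.

Let $\theta^0\leq\theta<\theta'<\hi$, $z\in Z(\theta)$, and
$z'\in Z(\theta')$. Adding the inequalities which say that $z$ is at
least as good as $z'$ at $\theta$, and conversely at $\theta'$, yields
\[
 [\nu(\theta')-\nu(\theta)][q(z')-q(z)]
 +[p(\theta')-p(\theta)](z'-z)\geq0.
\]
Hence $z'\geq z$. Equality is impossible, because for fixed $z$ the
left side of \eqref{eq:foc} is strictly larger at $\theta'$ than at
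$\theta$. So $\psi$ is strictly increasing. The intervals
$[\min Z(\theta),\max Z(\theta)]$ are pairwise disjoint, and only
countably many can have positive length. By continuity of $F$, $\nu$,
and $p$, the right limit $\psi(\theta+)$ belongs to $Z(\theta)$. Since
it is at least $\psi(\theta)$, the two are equal.

By \eqref{eq:key},
$V-V(\hi)\leq V-\beta\pi(\nu)\leq h\cdot(\alpha q(\psi)-p)$. The last
factor is at most $\bar x$, and it equals $q'(\psi)h$ by
\eqref{eq:foc}. This proves \eqref{eq:hbound}. Now $q'$ is bounded on
$[\psi(\theta^0),\bar\nu]$, and concavity of $V$ gives
$V(\theta)-V(\hi)\geq(1-\theta/\hi)[V(0)-V(\hi)]$. Thus
$h(\theta)\geq c\,(\hi-\theta)^{1/2}$ for some $c>0$, and $1/h$ is
integrable.
\end{proof}

It follows that \eqref{eq:market} defines a market $G^*$ with a
positive density on $[\ell,\hi)$ and a positive atom at $\hi$. It is
the only distribution $G$ on $[\ell,\hi]$ for which
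\begin{equation}\label{eq:hazard}
 h\,dG=(1-G)\,d\theta\qquad\text{as measures on }[\ell,\hi].
\end{equation}
Indeed, neither side charges $\{\hi\}$, since $h(\hi)=0$. Below $\hi$,
\eqref{eq:hazard} is equivalent to
$G(\theta)=\int_\ell^\theta(1-G)/h\,ds$. This linear equation has the
integrable coefficient $1/h$, and its unique solution is
\eqref{eq:market}.

\subsection{Verification and uniqueness}

\begin{proof}[Proof of Proposition~\ref{prop:char}]
\emph{1. The bound.}
Let $G$ be any market, let $q(z)$ be seller optimal for it, and define
$D$ by \eqref{eq:D}. Using \eqref{eq:payoffs} and the definition of
$F$,
\begin{align*}
 \CS(G)+\beta\Pi(G)
 &=\int_\Theta F(\nu,p,z)\,dG+\int_\Theta p\,(\nu-z)\,dG\\
 &=\int_\Theta F(\nu,p,z)\,dG+\int_\Theta p\,(1-G)\,d\theta-D(p).
\end{align*}
Since $V(\lo)-V(\theta)=\int_\lo^\theta p$, Fubini's theorem gives
$\int_\Theta p\,(1-G)\,d\theta=V(\lo)-\int_\Theta V\,dG$. This proves
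\eqref{eq:identity}. By Lemma~\ref{lem:V},
$F(\nu,p,z)\leq\Lambda(\nu,p)\leq V$ and $p\in\mathcal A$. By
Lemma~\ref{lem:seller}, $D(p)\geq0$. Hence
$\CS(G)+\beta\Pi(G)\leq V(\lo)$.

\medskip\noindent\emph{2. The candidate attains the bound.}
Take $G=G^*$, with $z=\psi$ on $[\ell,\hi]$ and $z=0$ on $[\lo,\ell)$.
By \eqref{eq:hazard}, $D(a)=\int_\lo^\ell a\,d\theta$. This is
nonnegative on $\mathcal A$ and zero at $q(z)$, so $q(z)$ is seller
optimal. It is also zero at $p$, since either $\ell=\lo$ or
$\ell=\theta^0$. Finally, $F(\nu,p,\psi)=V$ on $[\ell,\hi]$. Both terms
on the right of \eqref{eq:identity} vanish.

Thus $U_\lo(\beta)=V(\lo)$. Equation~\eqref{eq:bellman} does not
involve $\lo$, so this holds for every $\lo\in[0,\hi)$ and every
solution $V$. The solution is therefore unique.

\medskip\noindent\emph{3. No other market attains it.}
Let $G$ be optimal, with seller-optimal allocation $q(z)$. Then both
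terms on the right of \eqref{eq:identity} are zero. By
Lemma~\ref{lem:V}(a), the first being zero means that $G$ is
concentrated on $[\ell,\hi]$ and that $z(\theta)\in Z(\theta)$ for
$G$-almost every $\theta$. In particular, $z<\nu$ at any atom below
$\hi$.

For the second term, define
\[
 \Delta(s)=D(\one_{[s,\hi]})
 =\int_s^\hi(1-G)\,d\theta-\int_{[s,\hi]}(\nu-z)\,dG,
 \qquad\ell\leq s\leq\hi.
\]
This function is left-continuous, and it is nonnegative by
Lemma~\ref{lem:seller}. On $\Theta$ we have
$p=p(\ell)\one_{[\ell,\hi]}+\int_\ell^\hi\one_{[s,\hi]}\,dp(s)$, so
Fubini's theorem gives
\[
 0=D(p)=p(\ell)\Delta(\ell)+\int_\ell^\hi\Delta(s)\,dp(s).
\]
Since $p$ is strictly increasing on $[\ell,\hi]$, the function $\Delta$
vanishes on a dense subset, and hence on $(\ell,\hi]$ by left
continuity. Letting $s\downarrow\ell$ then shows that
$\Delta(\ell)=-[\nu(\ell)-z(\ell)]\,G(\{\ell\})\leq0$, so
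$\Delta(\ell)=0$ too. The measures $(\nu-z)\,dG$ and $(1-G)\,d\theta$
thus agree on every interval $[s,\hi]$, and so they coincide on
$[\ell,\hi]$.

The second measure has no atoms, so $G$ has none below $\hi$. The
countably many types at which $Z$ is not a singleton therefore have
$G$-measure zero, and $z=\psi$ holds $G$-almost everywhere. Hence $G$
satisfies \eqref{eq:hazard}, and $G=G^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)--(ii)]
For $\beta\geq1$, nonnegativity of consumer surplus gives
\[
 \CS(G)+\beta\Pi(G)\leq\beta[\CS(G)+\Pi(G)]
 \leq\beta\int_\Theta\pi(\nu)\,dG\leq\beta\pi(\bar\nu).
\]
The last inequality is strict unless $G=\delta_\hi$. In that market the
seller sells $\bar x$ at price $\hi\bar x$, so $\CS=0$ and
$\Pi=\pi(\bar\nu)$. This proves (i).

For $\beta<1$, Proposition~\ref{prop:char} gives $G_\beta=G^*$, which
has the stated support and atom with $\theta^0_\beta=\theta^0$. Any
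seller-optimal allocation is nondecreasing, and it equals $q(\psi)$ at
$\hi$ and Lebesgue-almost everywhere on $[\ell,\hi]$. It is therefore
strictly increasing on $[\ell,\hi]$, equals $\bar x$ at $\hi$, and has
right limit $q(\psi(\ell))>0$ at $\ell$.

To identify $\phi$, integrate \eqref{eq:hazard} over $[Q(u),\hi]$. In
terms of ranks, the result is
$\int_u^1h(Q(r))\,dr=\int_u^1[Q(r)-Q(u)]\,dr$. Substituting
$h(\theta)=\theta-m(\theta)-\psi(\theta)$ gives
$R(u)=\int_u^1\psi(Q(r))\,dr$. So $R$ is concave, $\phi=\psi\circ Q$,
and $\phi(0)=\psi(\ell)>0$.
\end{proof}

\subsection{The Pareto frontier}

\begin{lemma}[Continuity in the weight]\label{lem:cont}
The map $\beta\mapsto\CS(G_\beta)$ is continuous on $[0,1]$.
\end{lemma}

\begin{proof}
It suffices to consider $\beta_n\to\beta$ with all $\beta_n<1$. Index
the objects at $\beta_n$ by $n$. The envelope formula gives
\begin{equation}\label{eq:CSn}
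 \CS(G_n)=\int_{\ell_n}^\hi q(\psi_n)(1-G_n)\,d\theta.
\end{equation}

Suppose $\beta<1$. For $\theta<\hi$, the value $U_\theta(\cdot)$ is a
supremum of affine functions with slopes in $[0,\pi(\bar\nu)]$, and so
is Lipschitz. Hence $V_n\to V$ pointwise on $[0,\hi]$, and $p_n\to p$
pointwise by continuity of $H$. The strictly increasing functions $k_n$
of \eqref{eq:k} converge pointwise to the strictly increasing function
$k$. Their zeros therefore converge, and $\ell_n\to\ell$. For
$\theta>\ell$, every limit point of $\psi_n(\theta)$ lies in
$Z(\theta)$, so $\psi_n\to\psi$ almost everywhere on $(\ell,\hi)$.

Fix $s\in(\ell,\hi)$. On $[\ell_n,s]$, inequality~\eqref{eq:hbound}
gives $\bar x\,h_n\geq V_n(s)-V_n(\hi)$, and the right side has a
positive limit. Bounded convergence in \eqref{eq:market} yields
$G_n(s)\to G_\beta(s)$. Bounded convergence in \eqref{eq:CSn} then
yields $\CS(G_n)\to\CS(G_\beta)$.

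Suppose instead that $\beta=1$. Applying \eqref{eq:key} at
$\theta^0_n$, where $p_n=0$, gives
\[
 \beta_n\pi(\bar\nu)\leq V_n(\theta^0_n)
 \leq\beta_n\pi(\nu(\theta^0_n))+(1-\beta_n)\bar\nu\bar x.
\]
Thus $\theta^0_n\to\hi$, and
$0\leq\CS(G_n)\leq\bar x(\hi-\ell_n)\to0=\CS(\delta_\hi)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $\beta\in[0,1]$. A market whose two payoffs are both at least those
of $G_\beta$ is optimal at $\beta$, and so equals $G_\beta$. Hence the
payoff pair of $G_\beta$ is efficient, and no other market generates
it.

Conversely, let $G$ generate an efficient pair. We have
$\CS(G_1)=0\leq\CS(G)\leq\CS(G_0)$, so Lemma~\ref{lem:cont} provides
$\beta\in[0,1]$ with $\CS(G_\beta)=\CS(G)$. Efficiency requires
$\Pi(G)\geq\Pi(G_\beta)$. By the previous paragraph, $G=G_\beta$.

Finally, suppose that $\beta,\beta'\in[0,1]$ select the same market and
that its lowest type $\ell$ exceeds $\lo$. If the market is
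$\delta_\hi$, then $\beta=\beta'=1$ by (ii). Otherwise both weights are
below one and $\ell=\theta^0_\beta=\theta^0_{\beta'}$, so $p(\ell)=0$
at both weights. By \eqref{eq:hazard}, the two functions $\psi$ agree
almost everywhere on $[\ell,\hi]$. By right continuity they have a
common value $z>0$ at $\ell$. Then \eqref{eq:foc} gives
\[
 (1-\beta)q(z)=(\nu(\ell)-z)q'(z)=(1-\beta')q(z),
\]
and hence $\beta=\beta'$.
\end{proof}

\end{document}
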